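# Dual Coordinate Ascent with Random Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic dual coordinate ascent is analyzed with independently drawn indices, but it is usually run with a fresh random permutation in each epoch. For $\ell_2$ regularization we prove that permutations attain the rates of independent sampling, up to absolute constants, for all smooth or Lipschitz convex losses. For general strongly convex regularizers they do not. With $n$ examples and condition number $1\le\kappa\le n$, the worst-case number of epochs to reach constant accuracy is $\Theta(\kappa^{1/3})$, against $O(1)$ for independent sampling. The lower bound holds for a two-dimensional SVM with $\ell_1$–$\ell_2$ regularization.

## 1 Introduction

Let $X_1,\dots,X_n\in\mathbb R^{d\times p}$ with $n\ge2$, let $\phi_1,\dots,\phi_n:\mathbb R^p\to\mathbb R$ be convex losses, and let $\lambda>0$. Regularized loss minimization asks for a minimizer of

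$$P(w)=\frac1n\sum_{i=1}^n\phi_i(X_i^\top w)+\lambda g(w). \tag{1}$$

The regularizer $g$ is proper, closed and $1$-strongly convex with respect to the Euclidean norm $\|\cdot\|$. With stars denoting convex conjugates, the dual objective is

$$D(\alpha)=-\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i)-\lambda g^*(v(\alpha)),\qquad v(\alpha)=\frac1{\lambda n}\sum_{i=1}^nX_i\alpha_i .$$

The primal point attached to $\alpha$ is $\nabla g^*(v(\alpha))$. We write $P^*=\min P$ and call $\epsilon_D(\alpha)=P^*-D(\alpha)$ the dual sub-optimality. The duality gap $P(w)-D(\alpha)$ bounds both $\epsilon_D(\alpha)$ and $P(w)-P^*$.

Fix a norm $|\cdot|$ on $\mathbb R^p$ with dual norm $|\cdot|_*$, and let $R>0$ satisfy $\|X_i\xi\|\le R|\xi|_*$ for all $i$ and $\xi$.

**Definition 1.** In the *smooth case*, every $\phi_i$ is $(1/\gamma)$-smooth with respect to $|\cdot|$, and the condition number is $\kappa=R^2/(\lambda\gamma)$. In the *Lipschitz case*, every $\phi_i$ is $L$-Lipschitz with respect to $|\cdot|$.

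Stochastic dual coordinate ascent (SDCA) improves one vector $\alpha_i$ at a time. Shalev-Shwartz and Zhang (2012, 2013) analyzed it for independent uniform indices. They showed that an expected duality gap of $\epsilon$ is reached after $\tilde O(n+\kappa)$ steps in the smooth case, and after $\tilde O(n+(RL)^2/(\lambda\epsilon))$ steps in the Lipschitz case. Here $\tilde O$ hides logarithms.

Implementations such as LIBLINEAR (Hsieh et al., 2008) instead work in epochs and visit the examples in a new random order in each epoch. Shalev-Shwartz and Zhang (2013) call this variant SDCA-Perm. They report that it is sometimes faster, but their analysis does not cover it. The difficulty is that the next index is uniform only over the examples not yet visited, whereas the duality gap involves all examples.

We settle whether the rates of independent sampling carry over to permutations. They do for $g=\frac12\|\cdot\|^2$. They fail by a polynomial factor once an $\ell_1$ term is added to $g$.

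## 2 Main Results

The procedure below uses the proximal step of Shalev-Shwartz and Zhang (2012). When $g=\frac12\|\cdot\|^2$, this step maximizes $D$ exactly over $\alpha_i$, and the procedure is SDCA-Perm.

> **Procedure Prox-SDCA-Perm**
>
> **Input:** $\alpha=\alpha^{(0)}$ with $D(\alpha)$ finite, and a number of epochs $K$. Set $w=\nabla g^*(v(\alpha))$.
>
> **For** $k=0,\dots,K-1$, draw an independent uniform permutation of $\{1,\dots,n\}$. For each $i$ in that order, set
> $$\alpha_i\leftarrow\operatorname*{argmax}_{\xi}\Big[-\phi_i^*(-\xi)-w^\top X_i(\xi-\alpha_i)-\frac{\|X_i(\xi-\alpha_i)\|^2}{2\lambda n}\Big],\qquad w\leftarrow\nabla g^*(v(\alpha)).$$
> Call the pair at the end of the epoch $(\alpha^{(k+1)},w^{(k+1)})$.
>
> **Output (last iterate):** $w^{(K)}$.
>
> **Output (averaging):** the mean $\bar w$ of the $mn$ vectors $w$ produced in the last $m$ epochs.

The analysis starts from a property that independent sampling lacks. When $i$ is visited, $\alpha_i$ still has the value it had at the start of the epoch. The gain guaranteed by example $i$ is therefore a fixed convex function $h_i$ of $w$. An epoch is one pass of online mirror descent over $h_1,\dots,h_n$, and the dual objective rises by at least $\lambda$ times the cumulative online loss. We bound this loss from below by showing that, if it is small, the iterates certify a small duality gap.

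Write $\epsilon_0=\epsilon_D(\alpha^{(0)})$. Under the customary normalization $\phi_i\ge0$, $g\ge0$, $P(0)\le1$ and $\alpha^{(0)}=0$, we have $\epsilon_0\le1$. We have not optimized the constants below.

**Theorem 1.** *In the smooth case with $g=\frac12\|\cdot\|^2$,*

$$\mathbb E\,\epsilon_D(\alpha^{(K)})\le2\epsilon_0\exp\Big(-\frac{nK}{108(n+\kappa)}\Big).$$

*Moreover, $\mathbb E[P(w^{(K)})-D(\alpha^{(K)})]\le\epsilon$ once the number of steps satisfies*

$$nK\ge108\,(n+\kappa)\log\frac{2(n+\kappa)\epsilon_0}{\epsilon}.$$

**Theorem 2.** *In the Lipschitz case with $g=\frac12\|\cdot\|^2$, let*

$$k_0=\Big\lceil108\log\max\Big\{1,\frac{\lambda n\epsilon_0}{(RL)^2}\Big\}\Big\rceil,\qquad m=\Big\lceil\frac{1700\,(RL)^2}{\lambda n\epsilon}\Big\rceil,\qquad K=k_0+2m .$$

*Then $\mathbb E[P(\bar w)-D(\alpha^{(K)})]\le\epsilon$. The number of steps is at most $nk_0+2n+3400(RL)^2/(\lambda\epsilon)$.*

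Up to absolute constants, these are the bounds for independent sampling, including the logarithms. They need no relation between $n$ and $\lambda$.

For a general regularizer, a new term appears.

**Theorem 3.** *In the smooth case with any $g$, let $M=40(1+\kappa/n)+4\kappa^{1/3}$. Then $\mathbb E\,\epsilon_D(\alpha^{(K)})\le\epsilon_0e^{-K/M}$. Moreover, $\mathbb E[P(w^{(K)})-D(\alpha^{(K)})]\le\epsilon$ once $K\ge M\log((n+\kappa)\epsilon_0/\epsilon)$.*

This is $\tilde O(n+\kappa+n\kappa^{1/3})$ steps. To see that the last term is necessary, consider

$$P(w)=\frac1n\sum_{i=1}^n\phi(x_i^\top w)+\frac\lambda2\|w\|^2+\sigma\|w\|_1,\qquad \phi(z)=\max_{0\le\xi\le1}\Big[\xi(1-z)-\frac\gamma2\xi^2\Big]. \tag{2}$$

The function $\phi$ is the hinge loss for $\gamma=0$, and its $(1/\gamma)$-smooth version for $\gamma>0$.

**Theorem 4.** *There are absolute constants $c,\lambda_0>0$ with the following property. Let $\lambda\le\lambda_0$, $n\ge10/\lambda$ and $\gamma\in[0,\frac12]$. There exist $\sigma>0$ and $x_1,\dots,x_n\in\mathbb R^2$ of norm at most $\sqrt2$ such that the procedure, run on (2) from $\alpha^{(0)}=0$, satisfies the following with probability at least $1-1/n$. For all $1\le m\le K\le c\lambda^{-1/3}$,*

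$$\epsilon_D(\alpha^{(K)})\ge\tfrac1{10},\qquad P(w^{(K)})\ge P^*+3,\qquad P(\bar w)\ge P^*+3 .$$

*The same holds if each step maximizes $D$ exactly over $\alpha_i$.*

For example, take $\gamma=\frac12$ and $\lambda=10/n$. Independent sampling reaches expected duality gap $\epsilon$ in $O(n\log(n/\epsilon))$ steps. With permutations, both outputs are still worse than the zero vector after $\Omega(n^{4/3})$ steps.

## 3 Applications

### 3.1 Linear classification with $\ell_2$ regularization

For binary classification, let $X_i$ be the $i$-th instance multiplied by its label, so that $R$ bounds the norms of the instances. For multiclass SVM, let column $j$ of $X_i$ be the feature vector of example $i$ with class $j$, and let $\phi_i(z)=\max_j(\mathbf 1[j\ne y_i]+z_j-z_{y_i})$. This loss is $2$-Lipschitz in the $\ell_\infty$ norm, and $R$ is the largest norm of a column. Theorems 1 and 2 give the following.

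**Corollary 1.** *Started at zero, SDCA-Perm reaches expected duality gap $\epsilon$ in*

- *$\tilde O(n+R^2/\lambda)$ steps for the logistic and squared hinge losses;*
- *$\tilde O(n)+O(R^2/(\lambda\epsilon))$ steps for binary and multiclass SVM, with no dependence on the number of classes.*

#### Related Work

Hsieh et al. (2008) prove linear convergence of dual coordinate ascent for SVM using the error bound of Luo and Tseng (1992). Their rate involves a data-dependent constant, and is not bounded in terms of $n$, $R$ and $\lambda$.

Other variance-reduced methods have been analyzed without replacement. Huang et al. (2021) obtain $\tilde O(n\kappa)$ steps for a damped proximal version of Finito. Shamir (2016) recovers the with-replacement rate of SVRG for regularized least squares when $n$ is large compared with $\kappa$.

### 3.2 Coordinate descent for penalized least squares

Let $F(\alpha)=\frac12\|\sum_i\alpha_ix_i-y\|^2+\sum_i\psi_i(\alpha_i)$, where $\|x_i\|\le R$ and each $\psi_i$ is proper, closed and $\gamma$-strongly convex. This covers the elastic net, with or without bound constraints. Take $\lambda=1/n$, $g=\frac12\|\cdot\|^2$ and $\phi_i^*(-\xi)=\psi_i(\xi)-\xi x_i^\top y$. Then $F+nD$ is constant, so Theorem 1 applies.

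**Corollary 2.** *After $K$ epochs of exact coordinate minimization with random permutations,*

$$\mathbb E F(\alpha^{(K)})-\min F\le2\exp\Big(-\frac{K}{108(1+R^2/\gamma)}\Big)\big(F(\alpha^{(0)})-\min F\big).$$

#### Related Work

Up to constants, this is the rate of Richtárik and Takáč (2014) for independent sampling. Cyclic order can be polynomially slower (Sun and Ye, 2021). For unconstrained quadratics, Sun, Luo and Ye (2020) bound the expected iterate under permutations. Lee and Wright (2019), Gürbüzbalaban et al. (2020) and Kim, Lee and Yun (2025) give sharp results for structured Hessians.

The recent preprint *Tight Complexity of Randomly Permuted Coordinate Descent* (2026) also studies this order. We were unable to consult its full text and cannot exclude overlap. In particular, we claim no priority for the case of Theorem 1 in which the dual is an unconstrained quadratic.

### 3.3 $\ell_1$–$\ell_2$ and general regularization

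Let $T(n,\kappa)$ be the worst-case number of steps, in whole epochs, that the procedure needs to reduce the expected dual sub-optimality by a factor of $20$. The worst case is over smooth problems (1) with condition number at most $\kappa$, where $\kappa\ge1$.

**Corollary 3.** *We have $T(n,\kappa)=O(\kappa+n\kappa^{1/3})$ and $T(n,\kappa)=\Omega(\kappa+n\min\{\kappa,n\}^{1/3})$. The lower bound holds already for $\ell_1$–$\ell_2$ regularization.*

*Proof.* The upper bound is Theorem 3. For the second term of the lower bound, apply Theorem 4 with $\gamma=\frac12$ and $\lambda=10/\min\{\kappa,n\}$. If this $\lambda$ exceeds $\lambda_0$, use $T\ge n$ instead.

For the first term, take $d=p=1$, $X_i=1$, $\phi_i(z)=\frac12(1-z)^2$, $\lambda=1/\kappa$ and $\lambda g(w)=\frac\lambda2w^2+|w|$. From $\alpha=0$, the iterate $w$ stays at zero and each epoch multiplies $1-\alpha_i$ by $\kappa/(n+\kappa)$. Hence $\epsilon_D(\alpha^{(K)})=\frac12(1+n/\kappa)^{-2K}$. ∎

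The bounds match when $\kappa\le n$ and when $\kappa\ge n^{3/2}$. In between they differ by a factor of at most $O(n^{1/9})$, and we do not know the exact order.

#### Related Work

Recht and Ré (2012) conjectured a matrix inequality under which sampling without replacement would be at least as good as sampling with replacement for least squares. Lai and Lim (2020) and De Sa (2020) disproved it, and De Sa gave a stochastic gradient example on which reshuffling is worse. Theorem 4 concerns a monotone coordinate method, and its mechanism is nonlinear. By Theorem 1, it cannot occur with the $\ell_2$ regularizer. We know of no earlier convex example on which permutations slow a coordinate method by a factor polynomial in $n$.

## 4 Proofs

We use standard facts about conjugates. The function $g^*$ is $1$-smooth, and

$$B(v,w):=g^*(v)+g(w)-v^\top w\ \ge\ \tfrac12\|w-\nabla g^*(v)\|^2,\qquad B(v,\nabla g^*(v))=0 .$$

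In the smooth case, $\phi_i^*$ is $\gamma$-strongly convex with respect to $|\cdot|_*$. In the Lipschitz case, its domain lies in $\{|\xi|_*\le L\}$. We treat the two cases together with the following parameters.

| | $\mu$ | $\beta=1/(1+\mu)$ | $s$ | $N$ |
|---|---|---|---|---|
| smooth | $n/\kappa$ | $\kappa/(n+\kappa)$ | $n/(n+\kappa)$ | $0$ |
| Lipschitz | $0$ | $1$ | any value in $(0,1]$ | $2(RL)^2/(\lambda n)$ |

Consider one epoch that starts at a fixed $\alpha$. Let $i_0,\dots,i_{n-1}$ be its permutation, and let $v_t$ and $w_t=\nabla g^*(v_t)$ be the iterates after $t$ steps. Define

$$b_i(\xi)=\frac{X_i(\xi-\alpha_i)}{\lambda n},\qquad c_i(\xi)=\frac{\phi_i^*(-\alpha_i)-\phi_i^*(-\xi)}{\lambda n},$$

$$h_i(w)=\max_\xi\Big[c_i(\xi)-w^\top b_i(\xi)-\tfrac12\|b_i(\xi)\|^2\Big],\qquad H=\sum_{i=1}^nh_i. \tag{3}$$

The maximum is attained because $\phi_i$ is finite, so $\phi_i^*$ grows superlinearly. The step of the procedure on example $i$ selects a maximizer in (3). Put

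$$a_t=\mathbb E\,h_{i_t}(w_t),\qquad A=\sum_{t=0}^{n-1}a_t .$$

The first lemma describes a single step. The upper bound in (5) rests on the one-step estimate of Shalev-Shwartz and Zhang (2012, Lemma 1), whose argument we include.

**Lemma 1.** *Each $h_i$ is nonnegative, convex and $\beta$-smooth. Consequently,*

$$\|\nabla h_i(w)\|^2\le2\beta h_i(w),\qquad h_i(w')\le2h_i(w)+\|w'-w\|^2. \tag{4}$$

*Step $t$ sets $v_{t+1}=v_t-\nabla h_{i_t}(w_t)$ and increases $D$ by at least $\lambda h_{i_t}(w_t)$. For every $w$ in the domain of $g$,*

$$\lambda H(w)\ \le\ P(w)-D(\alpha)\ \le\ \lambda B(v_0,w)+\frac\lambda sH(w)+sN. \tag{5}$$

*Proof.* The function $h_i$ is a maximum of affine functions, and $\xi=\alpha_i$ gives the value zero. So it is convex and nonnegative. By the definition of $R$, for $\rho\in[0,1]$,

$$c_i((1-\rho)\xi+\rho\xi')\ge(1-\rho)c_i(\xi)+\rho c_i(\xi')+\tfrac\mu2\rho(1-\rho)\|b_i(\xi')-b_i(\xi)\|^2. \tag{6}$$

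The bracket in (3) satisfies the same inequality with $1+\mu=1/\beta$ in place of $\mu$. If $\xi$ is a maximizer at $w$, the bracket at any $\xi'$ is therefore at most $h_i(w)-\|b_i(\xi')-b_i(\xi)\|^2/(2\beta)$. It follows that for every $x\in\mathbb R^d$,

$$0\le h_i(w+x)-h_i(w)+x^\top b_i(\xi)\le\tfrac\beta2\|x\|^2 .$$

Thus $h_i$ is $\beta$-smooth with gradient $-b_i(\xi)$. Taking $x=-\nabla h_i(w)/\beta$ and using $h_i\ge0$ gives the first part of (4). The second part follows from the first, smoothness, Young's inequality and $\beta\le1$.

A step changes $v$ by $b=b_i(\xi)$. It changes $D$ by $\lambda[c_i(\xi)-g^*(v+b)+g^*(v)]$, which is at least $\lambda h_i(w)$ because $g^*$ is $1$-smooth.

For (5), let

$$\ell_i(w)=\frac{\phi_i(X_i^\top w)+\phi_i^*(-\alpha_i)+w^\top X_i\alpha_i}{\lambda n}=\max_\xi\big[c_i(\xi)-w^\top b_i(\xi)\big]\ \ge\ h_i(w).$$

The definitions give

$$P(w)-D(\alpha)=\lambda B(v_0,w)+\lambda\sum_i\ell_i(w), \tag{7}$$

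which implies the lower bound in (5). Let $\xi^\circ$ attain the maximum in $\ell_i(w)$. Substituting $(1-s)\alpha_i+s\xi^\circ$ in (3) and using (6), we get

$$h_i(w)\ge s\,\ell_i(w)+\tfrac s2\big((1-s)\mu-s\big)\|b_i(\xi^\circ)\|^2 .$$

In the smooth case the last term is zero. In the Lipschitz case $\|b_i(\xi^\circ)\|\le2RL/(\lambda n)$, so the last term is at least $-s^2N/(\lambda n)$. Summing over $i$ and using (7) completes the proof. ∎

In particular, the expected increase of $D$ over the epoch is at least $\lambda A$. In the smooth case, (5) at $w=w_0$ gives

$$P(w_0)-D(\alpha)\le\frac{\lambda na_0}{s}\le(n+\kappa)\,\epsilon_D(\alpha). \tag{8}$$

The duality gap statements of Theorems 1 and 3 thus follow from the statements about $\epsilon_D$.

The next lemma is the main tool. It bounds the movement of the iterates by the dual increase. Inequality (9) is a standard regret bound; see Shalev-Shwartz and Singer (2007) for the relation between online learning and dual ascent. Taking an earlier iterate as the comparator is a device used by Shamir and Zhang (2013).

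**Lemma 2.** *For $0\le r<t\le n$ and every $w$ in the domain of $g$,*

$$B(v_t,w)\le B(v_r,w)+\sum_{q=r}^{t-1}h_{i_q}(w). \tag{9}$$

*Furthermore,*

$$\mathbb E\|w_t-w_r\|^2\le2(t-r)a_r, \tag{10}$$

$$\mathbb E\,B(v_0,w_t)\le2\sqrt{\beta t}\,A. \tag{11}$$

*Proof.* Write $\eta_q=v_{q+1}-v_q=-\nabla h_{i_q}(w_q)$. Convexity and smoothness of $g^*$ give

$$\eta_q^\top(w_q-w)\ \le\ B(v_{q+1},w)-B(v_q,w)\ \le\ \eta_q^\top(w_q-w)+\tfrac12\|\eta_q\|^2. \tag{12}$$

By convexity, $\eta_q^\top(w_q-w)\le h_{i_q}(w)-h_{i_q}(w_q)$. By (4), $\frac12\|\eta_q\|^2\le h_{i_q}(w_q)$. Summing the right inequality of (12) proves (9).

Now take $w=w_r$ in (9). Given $i_0,\dots,i_{r-1}$, each later index has the same distribution as $i_r$. Each term of the sum therefore has expectation $a_r$, and (10) follows.

Finally, sum the left inequality of (12) over $q<t$ with $w=w_t$. This gives $B(v_0,w_t)\le\sum_{q<t}\eta_q^\top(w_t-w_q)$. By Cauchy–Schwarz, (4) and (10), the $q$-th term has expectation at most $\sqrt{2\beta a_q}\sqrt{2ta_q}$. This proves (11). ∎

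### 4.1 Proof of Theorem 1

In this subsection and the next, $g=\frac12\|\cdot\|^2$. Hence $w_t=v_t$ and $B(v,w)=\frac12\|v-w\|^2$.

We first control the examples that have already been visited. The argument is stability under nonexpansive updates, as in Hardt, Recht and Singer (2016). Nagaraj, Jain and Netrapalli (2019) and Sherman, Koren and Mansour (2021) use such arguments for random orders.

**Lemma 3.** $\frac1n\sum_{t=1}^n\mathbb E\,H(w_t)\le5A$.

*Proof.* The maps $w\mapsto w-\nabla h_i(w)$ are nonexpansive, since $h_i$ is convex and $1$-smooth. Fix $r<t$, and let $w'$ be the result of the first $t$ steps with step $r$ omitted. Then $\|w_t-w'\|\le\|w_{r+1}-w_r\|$, and $(w',i_r)$ has the distribution of $(w_{t-1},i_{t-1})$. By (4),

$$\mathbb E\,h_{i_r}(w_t)\le2a_{t-1}+2a_r .$$

For $r\ge t$ we have $\mathbb E\,h_{i_r}(w_t)=a_t$. Setting $a_n=0$, we obtain

$$\mathbb E\,H(w_t)\le(n-t)a_t+2ta_{t-1}+2A .$$

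When we sum over $t$, the first two terms give each $a_j$ a coefficient of at most $2n+1\le3n$. ∎

It remains to bound the term $B(v_0,w_t)$ in (5). For this we use a comparator from the preceding epoch. Let $w^k_t$ be the iterate after $t$ steps of epoch $k$. With expectations over the whole run, define

$$e_k=\mathbb E\,\epsilon_D(\alpha^{(k)}),\qquad\Delta_k=e_k-e_{k+1},\qquad G_k=\frac1n\sum_{t=1}^n\mathbb E\big[P(w_t^k)-D(\alpha^{(k)})\big].$$

Also set $Q_0=4\epsilon_0$, $Q_{k+1}=\frac12G_k+8\Delta_k$, and $U_k(s)=e_k+sQ_k/27$.

**Lemma 4.** *For every $k\ge0$,*

$$G_k\le Q_k+\frac{25}s\Delta_k+sN, \tag{13}$$

$$U_{k+1}(s)\le\Big(1-\frac s{108}\Big)U_k(s)+\frac{s^2N}{36}. \tag{14}$$

*Proof.* Let $r$ and $t$ be uniform on $\{1,\dots,n\}$, and let $q$ be uniform on $\{0,\dots,\lfloor n/4\rfloor\}$. Take them independent of each other and of the run. Write $V(x,y)=\frac\lambda2\mathbb E\|x-y\|^2$. By (5) and Lemma 3,

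$$G_k\le V(w_0^k,w_t^k)+\frac5s\Delta_k+sN .$$

So (13) will follow from $V(w_0^k,w_t^k)\le Q_k+20\Delta_k$.

Consider first $k=0$, and let $w^*$ minimize $P$. Identity (7), applied at any dual iterate, shows that the corresponding primal iterate satisfies $\frac\lambda2\|w-w^*\|^2\le\epsilon_0$. Hence $V(w_0^0,w_t^0)\le4\epsilon_0$.

For $k\ge1$, put $\tilde w=w_r^{k-1}$ and recall that $w_0^k=w_n^{k-1}$. Averaging (10) gives

$$V(w_0^k,\tilde w)\le\Delta_{k-1},\qquad V(w_q^k,w_n^k)\le4\Delta_k,\qquad V(w_n^k,w_t^k)\le\Delta_k .$$

Let $H$ be the function (3) of epoch $k$. By (5) and the monotonicity of $D$ along the run,

$$\lambda\,\mathbb E H(\tilde w)\le\mathbb E[P(\tilde w)-D(\alpha^{(k)})]\le G_{k-1}.$$

The permutation of epoch $k$ is independent of $\tilde w$ and of the functions $h_i$. Since $\mathbb E[q/n]\le\frac18$, inequality (9) gives

$$V(\tilde w,w_q^k)\le\Delta_{k-1}+\tfrac18G_{k-1}.$$

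The squared norm of a sum of four vectors is at most four times the sum of their squared norms. Along the path $w_0^k,\tilde w,w_q^k,w_n^k,w_t^k$, this yields

$$V(w_0^k,w_t^k)\le4\big(2\Delta_{k-1}+\tfrac18G_{k-1}+5\Delta_k\big)=Q_k+20\Delta_k .$$

This proves (13). Since $e_k\le G_k$, we also get

$$Q_{k+1}+\tfrac14e_k\le\tfrac34G_k+8\Delta_k\le\tfrac34Q_k+\frac{27}s(e_k-e_{k+1})+\tfrac34sN .$$

Multiplying by $s/27$ and using $\frac34\le1-\frac s{108}$ gives (14). ∎

*Proof of Theorem 1.* Here $N=0$ and $U_0(s)\le2\epsilon_0$. By (14), $e_K\le2\epsilon_0e^{-sK/108}$ with $s=n/(n+\kappa)$. The duality gap bound follows from (8). ∎

### 4.2 Proof of Theorem 2

We let $s$ decrease over time, as Shalev-Shwartz and Zhang (2012) do for independent sampling. This parameter appears only in the analysis.

With $s=1$, (14) gives $U_k(1)\le2\epsilon_0e^{-k/108}+3N$, so $U_{k_0}(1)\le4N$. Let $s_j=216/(216+j)$. We claim that

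$$U_{k_0+j}(s_j)\le6Ns_j\qquad\text{for all }j\ge0 .$$

This holds for $j=0$. Suppose it holds for $j$, and put $J=216+j$. Since $U_k(s)$ is nondecreasing in $s$, (14) gives

$$U_{k_0+j+1}(s_{j+1})\le\Big(1-\frac2J\Big)6Ns_j+\frac{6Ns_j}{J}\le6Ns_j\frac{J}{J+1}=6Ns_{j+1}.$$

Now let $k_1=k_0+m$ and $s=s_m$. In the sums below, $k$ ranges over $k_1,\dots,K-1$. We have $\sum\Delta_k\le e_{k_1}$ and $\sum Q_k\le Q_{k_1}+\frac12\sum G_k+8e_{k_1}$. Summing (13) therefore yields

$$\tfrac12\sum G_k\le Q_{k_1}+\frac{33}se_{k_1}+msN\le\frac{33}sU_{k_1}(s)+216N\le414N .$$

By convexity of $P$ and monotonicity of $D$ along the run,

$$\mathbb E[P(\bar w)-D(\alpha^{(K)})]\le\frac1m\sum G_k\le\frac{828N}m\le\epsilon. \qquad∎$$

### 4.3 Proof of Theorem 3

For general $g$ the steps need not be nonexpansive, so the proof of Lemma 3 does not apply. However, a bound on $\epsilon_D$ only requires that a good primal point exists. We use the mean $\mathbb E w_t$, which is insensitive to conditioning on a typical example being unvisited. We again consider a single epoch that starts at a fixed $\alpha$.

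**Lemma 5.** *For $0\le t\le n/2$, we have $H(\mathbb Ew_t)\le2na_t+36A$.*

*Proof.* For a vector $Z$ that depends on the permutation, let $\Gamma(Z)$ be the matrix whose $i$-th column is $\mathbb E[Z\mid i_{n-1}=i]-\mathbb EZ$. The map $\Gamma$ is linear.

Suppose that $Z$ depends only on $i_0,\dots,i_{t-1}$. Conditioning on $i_{n-1}=i$, on $i_t=i$, or on $i\notin\{i_0,\dots,i_{t-1}\}$ then gives $Z$ the same distribution. The $i$-th column of $\Gamma(Z)$ is thus $\mathbb E[\zeta_iZ]$, where

$$\zeta_i=\frac n{n-t}\mathbf 1\big[i\notin\{i_0,\dots,i_{t-1}\}\big]-1 .$$

The $\zeta_i$ are exchangeable, sum to zero, and have second moment $t/(n-t)$. Hence

$$\mathbb E[\zeta\zeta^\top]=\frac t{n-t}\cdot\frac n{n-1}\Big(I-\frac1n\mathbf 1\mathbf 1^\top\Big)\preceq\frac{4t}nI .$$

Applying Cauchy–Schwarz to each coordinate of $Z$ gives $\|\Gamma(Z)\|_F^2\le\frac{4t}n\mathbb E\|Z\|^2$.

Let $\nu_t=\|\Gamma(w_t)\|_F$, so $\nu_0=0$. For $r<t$, apply the last bound to $Z=w_t-w_r$ and use (10). This gives $\nu_t\le\nu_r+t\sqrt{8a_r/n}$. Averaging over $r<t$, and using $\frac1t\sum_{r<t}\sqrt{a_r}\le\sqrt{A/t}$, we obtain

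$$\nu_t\le\frac1t\sum_{r<t}\nu_r+\sqrt{\frac{8tA}n}.$$

Since $\frac1t\sum_{r<t}\sqrt r\le\frac23\sqrt t$, induction gives $\nu_t\le3\sqrt{8tA/n}$. Therefore $\nu_t^2\le36A$. By (4) and Jensen's inequality,

$$H(\mathbb Ew_t)\le2\sum_ih_i\big(\mathbb E[w_t\mid i_t=i]\big)+\nu_t^2\le2na_t+36A. \qquad∎$$

*Proof of Theorem 3.* Let $\tau=\min\{n/2,\ n/(s\kappa^{1/3})\}$. The interval $[0,\tau]$ contains more than $\tau$ integers, so one of them satisfies $a_t\le A/\tau$. Apply (5) at $w=\mathbb Ew_t$. By convexity of $B(v_0,\cdot)$, inequality (11) and Lemma 5,

$$\epsilon_D(\alpha)\le\lambda A\Big(2\sqrt{\beta\tau}+\frac{2n}{s\tau}+\frac{36}s\Big).$$

Since $n\beta/s=\kappa$, we have $\beta\tau\le\kappa^{2/3}$. Also $2n/(s\tau)\le4/s+2\kappa^{1/3}$ and $1/s=1+\kappa/n$. Thus $\epsilon_D(\alpha)\le M\lambda A$.

The epoch increases $D$ by at least $\lambda A$ in expectation, so it multiplies the expected dual sub-optimality by at most $1-1/M$. The duality gap bound follows from (8). ∎

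### 4.4 Proof of Theorem 4

Put

$$u=\lambda^{1/3},\qquad\theta=16u,\qquad\sigma=36u,\qquad\omega=\lambda/\theta=u^2/16 .$$

Throughout, $u$ is smaller than a suitable absolute constant, and $O(\cdot)$ hides absolute constants. Split the examples into three groups with $|I_2|=\lfloor10^{-4}n\rfloor$ and $|I_1|,|I_3|\ge0.4n$. Set

$$x_i=(1,\theta)\ \text{ on }I_1,\qquad x_i=(\theta,1)\ \text{ on }I_2,\qquad x_i=(u,u)\ \text{ on }I_3 .$$

A good dual solution puts its weight on $I_3$. Early in each epoch, a few examples from $I_1$ or $I_2$ push one coordinate of $v$ up to the soft threshold. They cannot be revisited during that epoch, and they block progress on $I_3$. The next epoch clears them, but by then the other group has taken their place.

**The update rules.** Let $y_j=\frac1n\sum_{i\in I_j}\alpha_i$. For $\{j,j'\}=\{1,2\}$, let

$$z_j=y_j+\theta y_{j'}+uy_3-\sigma .$$

All $\alpha_i$ lie in $[0,1]$, and soft thresholding gives $w=([z_1]_+,[z_2]_+)/\lambda$. The margin $x_i^\top w$ equals $[z_j]_+/\lambda+[z_{j'}]_+/\omega$ on $I_j$, and $([z_1]_++[z_2]_+)/(16\omega)$ on $I_3$.

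Let $q_i=\|x_i\|^2/(\lambda n)\le\frac15$. A step replaces $\alpha_i$ by the projection of $(1-x_i^\top w+q_i\alpha_i)/(\gamma+q_i)$ onto $[0,1]$. It therefore sets $\alpha_i=1$ when the margin is at most $\frac14$, and $\alpha_i=0$ when the margin is at least $2$.

Exact maximization has the same two properties. Indeed, the derivative of $nD$ in $\alpha_i$ is $1-\gamma\alpha_i-x_i^\top w$, and the margin varies by at most $q_i$ as $\alpha_i$ ranges over $[0,1]$.

We use only the following consequences, valid for both choices of $(j,j')$.

- **(R1)** A visited member of $I_j$ is set to $1$ if $z_j\le0$ and $z_{j'}\le\omega/4$.
- **(R2)** A visited member of $I_j$ is set to $0$ if $z_j\ge\omega/8$ or $z_{j'}\ge2\omega$.
- **(R3)** A visited member of $I_3$ is set to $1$ if $z_j\le\omega$ and $z_{j'}\le3\omega$.
- **(R4)** Any visited example is set to $0$ if $z_j\ge32\omega$.

A step changes $z_j$ by at most $1/n\le\omega$. By (R4), at all times

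$$z_1,z_2\le33\omega,\qquad\text{and hence}\qquad y_1,y_2\le37u. \tag{15}$$

**Regular epochs.** Within an epoch, the state at time $t\in[0,1]$ means the state after $\lfloor nt\rfloor$ steps. Let $\delta=(5\log n+2)/n$. Since $n\ge u^{-3}$, we have $\delta=O(u^3\log(1/u))$, which is much smaller than $\omega$.

With $\alpha$ the starting point of the epoch, consider the six weight vectors $\alpha_i\mathbf 1[i\in I_j]$ and $(1-\alpha_i)\mathbf 1[i\in I_j]$, for $j=1,2,3$. Call the epoch *regular* if each such vector $f$, with mean $\bar f$, satisfies

$$\tfrac12\bar f\,(t-r)-\delta\ \le\ \frac1n\sum_{i\text{ visited in }(r,t]}f_i\ \le\ 2\bar f\,(t-r)+\delta\qquad\text{for all }0\le r\le t\le1. \tag{16}$$

**Lemma 6.** *With probability at least $1-1/n$, the first $n$ epochs are regular.*

*Proof.* Condition on the past, and let $S$ be the sum of $f$ over $l$ consecutive positions. The expectation of a continuous convex function of a sum sampled without replacement is at most its expectation under sampling with replacement (Hoeffding, 1963, Theorem 4). As $f_i\in[0,1]$, this gives

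$$\mathbb Ee^{S}\le e^{(e-1)l\bar f}\le e^{2l\bar f},\qquad\mathbb Ee^{-S}\le e^{-(1-1/e)l\bar f}\le e^{-l\bar f/2}.$$

By Markov's inequality, $S$ lies outside $[l\bar f/2-5\log n,\ 2l\bar f+5\log n]$ with probability at most $2n^{-5}$. The interval $(r,t]$ contains $l$ steps with $|l-n(t-r)|\le1$. A union bound over $n^2$ intervals, six vectors and $n$ epochs bounds the failure probability by $12/n^2\le1/n$. ∎

Over any interval of length $\tau$ in a regular epoch, the following hold.

- $y_j$ falls by at most $\min\{y_j(0),\ 2y_j(0)\tau+\delta\}$.
- If all visited members of $I_j$ are set to $0$, then $y_j$ falls by at least $\frac12y_j(0)\tau-\delta$.
- If all are set to $1$, then $y_j$ rises by at least $\frac12(|I_j|/n-y_j(0))\tau-\delta$.
- The absolute changes of $y_1,y_2,y_3$ add up to at most $\tau+1/n$.

Let $z$ be one of $\pm z_1,\pm z_2$, and let $\rho\ge0$. Say that $z$ *has drift $\rho$ below $b$* on $[t_0,t']$ if it rises by at least $\rho\tau-3\delta$ over every subinterval of length $\tau$ whose steps all start with $z\le b$. In that case,

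$$z(t)\ge\min\{b,\ z(t_0)+\rho(t-t_0)\}-4\delta\qquad\text{for }t\in[t_0,t']. \tag{17}$$

If every step in $(t_0,t]$ starts with $z\le b$, this is immediate. Otherwise, the last step that starts above $b$ ends above $b-1/n$, and we apply the definition from that time on.

**Lemma 7.** *If the first epoch is regular, then $z_1\ge2\omega$ on $[181u,1]$, and the epoch ends with $y_2\le u/20$ and $y_3=O(u)$.*

*Proof.* The epoch starts at $\alpha=0$, so all $y_j$ and $z_j$ are nondecreasing. On $[0,181u]$, (16) gives $y_2\le0.0362u+\delta\le u/20$. Hence $z_2\le u/20+181\theta u-\sigma<0$ there.

On this interval, (R1) shows that $z_1$ has drift $0.2$ below $0$. Since $z_1(0)=-36u$, (17) gives $z_1(180u)\ge-4\delta$. By (R3), $z_1$ also has drift $0.2u$ below $3\omega$. As $0.2u^2\ge3\omega$, we get $z_1(181u)\ge3\omega-8\delta\ge2\omega$.

From then on $z_1\ge2\omega$, so (R2) keeps $y_2$ fixed. By (15), $y_3(1)\le181u+33\omega/u=O(u)$. ∎

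**Lemma 8.** *There is an absolute constant $C$ with the following property. Let $\{j,j'\}=\{1,2\}$, and suppose that a regular epoch starts with*

$$z_j\ge0,\qquad y_{j'}\le u/20,\qquad y_3\le1/10 .$$

*Then $z_{j'}\ge2\omega$ on $[Cu,1]$, and*

$$y_j(1)\le Cu^2,\qquad y_3(1)-y_3(0)\le Cu+y_{j'}(0)/u .$$

*Proof.* *Step 1: $z_j$ falls.* The hypotheses give $y_j(0)\ge\sigma-\theta u/20-u/10\ge34u$. While $z_j\ge\omega/8$, (R2) makes $y_j$ fall at rate at least $17u$. Meanwhile $\theta y_{j'}+uy_3$ rises at rate at most $\theta=16u$. So $-z_j$ has drift $u$ below $-\omega/8$ on $[0,1]$. By (15) and (17),

$$z_j\le\omega/8+4\delta\le\omega/4\qquad\text{on }[t_1,1],\text{ where }t_1=3u. \tag{18}$$

*Step 2: $z_{j'}$ rises to zero.* On $[t_1,1]$, while $z_{j'}\le0$, rules (R1) and (R3) set the visited members of $I_{j'}$ and $I_3$ to $1$. Since

$$\tfrac12\big(|I_{j'}|/n-u/20\big)-74\theta u\ge10^{-5},$$

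$z_{j'}$ has drift $10^{-5}$ below $0$. We always have $z_{j'}\ge-\sigma$. Hence $z_{j'}(t_2)\ge-4\delta$ at $t_2=t_1+10^5\sigma$.

*Step 3: $z_{j'}$ rises above $2\omega$ and stays there.* On $[t_2,1]$, while $z_{j'}\le3\omega$, rule (R3) still applies. So $uy_3$ rises at rate at least $0.15u$, whereas $y_{j'}$ falls at rate at most $0.1u$ and $\theta y_j$ at rate at most $74\theta u$. Thus $z_{j'}$ has drift $u/40$ below $3\omega$. Put $t_3=t_2+8u=O(u)$. Since $8u^2/40\ge3\omega$, (17) gives

$$z_{j'}\ge3\omega-8\delta\ge2\omega\qquad\text{on }[t_3,1].$$

*Step 4: $I_j$ is cleared.* By (R2), every member of $I_j$ visited after $t_3$ is set to $0$. So $y_j(1)$ consists only of values written by time $t_3$. Their total is $y_j(t_3)-y_j(0)$ plus the old mass that they replaced. By (15) and (16), that old mass is at most $74ut_3+\delta$. By (18) and $z_j(0)\ge0$,

$$y_j(t_3)-y_j(0)\le\omega/4+\theta(t_3+1/n).$$

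Hence $y_j(1)=O(u^2)$.

*Step 5: $I_3$ makes little progress.* Up to time $t_3$, the value $y_3$ rises by at most $t_3$. After $t_3$, the value $z_{j'}$ rises by at most $33\omega$, while $y_{j'}$ falls by at most $y_{j'}(0)$ and $y_j$ by at most $37u$. By the definition of $z_{j'}$,

$$u\big(y_3(1)-y_3(t_3)\big)\le33\omega+y_{j'}(0)+37\theta u .$$

Dividing by $u$ gives the last claim. ∎

*Proof of Theorem 4.* Work on the event of Lemma 6, and enlarge $C$ so that it also covers the constants of Lemma 7.

By Lemma 7, the second epoch satisfies the hypotheses of Lemma 8 with $j=1$. It raises $y_3$ by at most $\frac1{20}+Cu$. As long as $y_3\le\frac1{10}$, the conclusion of Lemma 8 gives its hypotheses for the next epoch, with $j$ and $j'$ exchanged and with $y_{j'}(0)\le Cu^2$. Each later epoch thus raises $y_3$ by at most $2Cu$. By induction, after $K\le1/(40Cu)$ epochs,

$$y_3\le\tfrac1{20}+2CuK\le\tfrac1{10}.$$

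We take $c=1/(40C)$.

For the dual claim, $g^*\ge0$ and (15) give $D(\alpha^{(K)})\le y_1+y_2+y_3\le74u+\frac1{10}\le\frac15$. The indicator vector of $I_3$ has $g^*(v)=0$, so its dual value is at least $0.4(1-\gamma/2)\ge\frac3{10}$. Hence $\epsilon_D(\alpha^{(K)})\ge\frac1{10}$.

For the primal claims, at every time $t\ge Cu$ of each of these epochs we have $\sigma\|w\|_1\ge2\sigma\omega/\lambda=4.5$. All iterates have nonnegative coordinates, so $\sigma\|\bar w\|_1\ge4.5(1-Cu)\ge4$. The losses are nonnegative, and therefore $P(w^{(K)})\ge4$ and $P(\bar w)\ge4$. On the other hand, $P^*\le P(0)\le1$. ∎
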